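# Trading Batches for Regret in Self-Play: An Inverse-Square Law for Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-player zero-sum Markov games with $S$ states, $A$ and $B$ actions, horizon $H$ and $K$ episodes, Qiao and Wang (2024) obtain regret $\widetilde O(\sqrt{H^3S^2ABK})$ with $O(H+\log\log K)$ batches. We show that further batches reduce the regret quadratically. For every $L\le\min\{A^{1/5},B^{1/4}\}$, our algorithm has leading regret $\widetilde O(H^4\sqrt{SABK}/L^2)$. It uses only $HL\,\mathrm{polylog}(HAB)$ additional batches, a number independent of $K$. We also prove that $M$ batches force regret $\Omega(\sqrt{H^3SABK}/M^2)$. Hence, up to factors polynomial in $H$ and logarithms, the minimax regret with $M\gtrsim H+\log\log K$ batches is
$$\sqrt{SK\,(A+B+AB/M^4)}$$
for large $K$, whenever $M\le A^{1/5}$ or $B\le A^{4/5}$.

## 1 Introduction

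In large self-play systems, collecting another episode is often much cheaper than deploying another policy. The batched model captures this by letting the learner change its policy only at a few predetermined times.

Qiao and Wang (2024) introduced this model for zero-sum Markov games. They showed that $O(H+\log\log K)$ batches suffice for $\sqrt K$ regret. They also observed that their bound is a factor $\sqrt{S\min\{A,B\}}$ above the lower bound for unrestricted algorithms. This leads to a quantitative question.

**Question 1.1.** *How fast does the optimal regret decrease with the number of batches?*

| Result | Leading regret, without logarithms | Batches |
|---|---|---|
| Nash-VI (Liu et al., 2021) | $\sqrt{H^3SABK}$ | $K$ |
| Qiao and Wang (2024) | $\sqrt{H^3S^2ABK}$ | $O(H+\log\log K)$ |
| **Theorem 4.1**, $L=1$ | $H^4\sqrt{SABK}$ | $O(H+\log\log K)$ |
| **Theorem 4.1** | $H^4\sqrt{SABK}/L^2$ | $O(\log\log K)+HL\,\mathrm{polylog}(HAB)$ |
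| **Theorem 4.1**, $B\le A^{4/5}$ | $H^4\sqrt{S(A+B)K}$ | $O(\log\log K)+HB^{1/4}\mathrm{polylog}(HAB)$ |
| **Lower bound, Theorem 4.2** | $\sqrt{H^3SABK}/M^2$ | $M$ |

**Our contributions.**

- We remove a factor $\sqrt S$ from the bound of Qiao and Wang and gain a further factor $L^2$, at the cost of a higher power of $H$. For $A=B$, the further gain reaches $A^{2/5}$.
- We prove that the exponent 2 cannot be improved.
- When $B\le A^{4/5}$, we determine the whole trade-off. About $B^{1/4}$ batches are then necessary and sufficient for the unrestricted minimax rate.

**Related work.** We use the batch schedule of Cesa-Bianchi et al. (2013), the absorbing model of Qiao et al. (2022) and Qiao and Wang (2024), and the coverage criterion of Zhang et al. (2022). The last paper obtains the optimal single-agent regret with $O(H+\log\log K)$ batches. Our design iteration adapts an averaging argument of Cohen et al. (2019).

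V-learning (Bai et al., 2020; Jin et al., 2021) has sample complexity linear in $A+B$, but updates after every episode. Matrix games accessed through exact matrix-vector products have deterministic complexity $\widetilde\Theta(\epsilon^{-2/3})$ (Kornowski and Shamir, 2024; Karmarkar et al., 2026). That model has neither sampling noise nor a cost for querying bad strategies.

Our matrix-game solver draws on several earlier ideas:

- following entropy-regularized equilibria (McKelvey and Palfrey, 1995);
- growing an active set (McMahan et al., 2003);
- separating selection from evaluation (van Hasselt, 2010);
- using perturbations to correct optimization bias (Gupta et al., 2021).

The conversion of samples to Gaussians is in the spirit of rejection kernels (Brennan et al., 2018). The lower bound is a form of pointer chasing (Nisan and Wigderson, 1993).

## 2 Problem setup

**Notation.** $C$ and $c$ are absolute constants that may change between occurrences. Let $\iota=C\log(2HSABK/\delta)$. "W.h.p." means with failure probability small enough that a union bound over polynomially many events costs at most $\delta$. We read $0/0$ as $0$.

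A point $m$ *solves* an operator $\Phi$ on a convex set if $\langle\Phi(m),m'-m\rangle\ge0$ for every $m'$ in the set. A solution exists when $\Phi$ is continuous and the set is nonempty and compact.

**Markov games.** The initial state $s_1$ is fixed, the rewards $r_h(s,a,b)\in[0,1]$ are known, and the transitions are unknown. A *node* is a pair $(h,s)$. We write $V^\star$ for the Nash value and $\mu^\star$ for a Markov Nash policy of the max-player that is optimal at every node. The value of $\mu$ against a best response is $V^{\mu,\dagger}$.

**Batches and regret.** We use the model of Qiao and Wang. Batch lengths are fixed in advance. Before each batch, the learner chooses a distribution over policy pairs, from which each episode draws independently. If $\mu^k$ is the max-player's marginal policy in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1)-V_1^{\mu^k,\dagger}(s_1)\big].$$
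A *joint Markov policy* specifies a distribution on action pairs at every node. It is a mixture of deterministic policy pairs, and its marginal acts as a Markov policy.

## 3 Main algorithms

Fix an integer $1\le L\le\min\{A^{1/5},B^{1/4}\}$. If a subroutine ever fails, the learner plays arbitrarily from then on.

### 3.1 The outer algorithm

We use the following result as a warm start.

**Fact 3.1** (Qiao and Wang, 2024, Lemmas D.2, D.6 and F.4). *Run the first stage and the second crude exploration of their Algorithm 1, with $T^{(1)}=K^{2/5}$ and $T^{(2)}=K^{3/5}$. This takes $2H+2$ batches. It returns a set $\mathcal F$ of transitions and a kernel $P^\circ$. Let $\widetilde P$ redirect the transitions in $\mathcal F$ to an absorbing state with no reward. W.h.p.:*

1. *The regret incurred is $\widetilde O(H^5S^3A^2B^2K^{2/5})$.*
2. *Between ordinary states, $(1-1/H)P^\circ\le\widetilde P\le(1+1/H)P^\circ$.*
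3. *The Nash value under $\widetilde P$ is at least the true one minus $\widetilde O(H^5S^3A^2B^2K^{-3/5})$.*

The learner can simulate $\widetilde P$, and absorption can only lower a policy's value. From now on, all values and $\mu^\star$ refer to $\widetilde P$. We delete the nodes that no policy reaches.

Let $d_h^\pi(s)$ be the occupancy under $P^\circ$. It is within a factor $e$ of the occupancy under $\widetilde P$. For sets $X=(X_{h,s})$ of mixed actions, let $\Pi(X)$ be the joint Markov policies whose max-player marginals lie in these sets.

Stage $k$ starts with compact convex sets $X^k$, mixed actions $p^k$ and a joint Markov policy $\pi^k$. With node subscripts omitted, they satisfy
$$\mu^\star\in X^k,\qquad \max_{x\in X^k}\sum_a\frac{x_a}{p_a^k}\le2A,\qquad \max_{\pi\in\Pi(X^k)}\sum_{h,s}\frac{d_h^\pi(s)}{d_h^{\pi^k}(s)}\le15HS.\tag{1}$$

**Algorithm 1 (Main algorithm).**

1. Run the warm start. Let $X^1$ be the full simplex and $p^1$ uniform. Let $\pi^1$ maximize $\sum_{h,s}\log d_h^\pi(s)$. First-order optimality gives (1).
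2. Put $K'=K/L^4$. Run stages with parameter $L_k=1$ and lengths $K_1=K'^{2/5}$, $K_{k+1}=\sqrt{K'K_k}$, until $K_k\ge K'/2$.
3. Run stages with $L_k=L$ and lengths $K',2K',4K',\dots$, stopping at episode $K$.

**Sampling.** Put $N_k=K_k/(CH^2\iota^8)$. An episode of stage $k$ draws an index $l\le k$ with probability proportional to $N_l$, and a uniform layer $h$. It follows $\pi^l$ except at layer $h$. There it uses the local sampling rule of Lemma B.2, and only that transition is recorded. At each node define
$$n=\sum_{l\le k}N_ld_h^{\pi^l}(s),\qquad \epsilon^k=CH\Big(\frac{\iota^7}{L_k^2}\sqrt{\frac{AB}{n}}+\frac{ABL}{n}\Big).\tag{2}$$

**Local calls.** For a matrix $Q$, convex sets $X,Y$ and a concave function $f$, let
$$\mathrm{Gap}(x,y)=\max_{x'\in X,\,y'\in Y}\big[x'^\top Qy-x^\top Qy'+\langle\nabla f(x),x'-x\rangle\big].$$
Write $Q[V]=r_h(s,\cdot,\cdot)+\widetilde P_hV(s,\cdot,\cdot)$. A *call* specifies $X\subseteq X^k$, $Y$, $f$, and a matrix $Q$ equal to $Q[V]$ minus a known constant. By Lemma B.2 it returns $\hat x,\hat y,\hat q,\hat Q$ such that, with $\epsilon=\epsilon^k$, for all $x\in X$ and all $b$,
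$$\mathrm{Gap}(\hat x,\hat y)\le\epsilon,\qquad |x^\top(\hat q-Q\hat y)|\le\epsilon,\qquad |x^\top(\hat Q-Q)e_b|\le L^2\epsilon.\tag{3}$$

**Algorithm 2 (One stage).**

*Step 1: Values.* Start from $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, call on $Q[\overline V_{h+1}]$ and on $Q[\underline V_{h+1}]$, with $X=X^k$, $Y$ the simplex and $f=0$. From the respective outputs set
$$\overline V_h(s)=\min\{H-h+1,\ \hat x^\top\hat q+2\epsilon\},\qquad \underline V_h(s)=\max\{0,\ \hat x^\top\hat q-2\epsilon\}.$$
With $\hat Q$ from the first call, let
$$X'=\{x\in X^k:\min_bx^\top\hat Qe_b\ge\underline V_h(s)-L^2\epsilon\}.$$
Let $x^\circ$ average $A$ points of $X'$, one maximizing each coordinate. Thus $x\le Ax^\circ$ on $X'$.

*Step 2: Covering.* Put $\eta=1/(3HL^2)$. For a distribution $w$ on the support of $x^\circ$, the routine $\mathrm{Cover}(w)$ calls with $X=X'$ and
$$Q=Q[\overline V_{h+1}]-\underline V_h(s),\quad Y=\{y\ge0:\|y\|_1\le1\},\quad f(x)=9H\epsilon\sum_aw_a\log(x_a+\eta x^\circ_a).$$
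It returns $(\hat x+\eta x^\circ)/(1+\eta)$ and records the cut $x^\top\hat q\ge-\epsilon$. Set $p^{k+1}=\mathrm{Cover}(\text{uniform})$.

*Step 3: Exploration policy.* Let $\varpi^1=p^{k+1}\otimes\text{uniform}$ and $I=\lceil H\log(6HL^2AB)\rceil$. For $j=1,\dots,I$, write $d^j=d^{\varpi^j}$ and compute backwards
$$R_h^j=1+P_h^\circ v_{h+1}^j,\qquad v_h^j(s)=1/d_h^j(s)+\sum_{a,b}\varpi_h^j(a,b|s)R_h^j(s,a,b).$$
Here $v^j=0$ after termination or absorption, and $1/d^j$ is read as zero at unreached nodes. At all nodes in parallel, let $w_{ab}\propto\varpi^j(a,b)R^j(a,b)$ and $w_a=\sum_bw_{ab}$, and set
$$\varpi^{j+1}(a,b)=\mathrm{Cover}(w)_a\,w_{ab}/w_a.$$
Let $\pi^{k+1}$ be the nodewise $d^j$-weighted average of $\varpi^1,\dots,\varpi^I$, with equal weights at unreached nodes. Its occupancy is $I^{-1}\sum_jd^j$. Let $X^{k+1}$ be $X'$ intersected with all recorded cuts.

### 3.2 The matrix-game solver

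Calls reduce to the following Gaussian problem. The known compact convex sets $U\subseteq\mathbb R_+^A$ and $Y\subseteq\mathbb R_+^B$ lie in the unit $\ell_1$ balls. The function $f$ is known, concave and continuously differentiable. The matrix $G$ is unknown.

For $z=(u,y)$, put $Fz=(-Gy,G^\top u)$ and $\Gamma(z)=Fz-(\nabla f(u),0)$. Then $\Gamma$ is monotone, and $\mathrm{Gap}(z)=\max_{z'}\langle\Gamma(z),z-z'\rangle$.

An observation of *precision* $\varrho$ is an independent $N(G_{ab},1/\varrho)$ variable. Observations can be merged or split, and precision is additive. The solver starts with precision $C\iota$ on every entry. Each round is one of the following:

- a *probe* $(z,\tau)$ with $\tau\ge1$, which gives precision $L^4u_a(1+L^4y_b)/\tau$;
- a *column request* $q\in\Delta([B])$, which gives precision $L^3q_b$.

**Proposition 3.2.** *Let $\varepsilon=C\iota^7/L^2$. W.h.p., Algorithm 3 uses $O(L\log^2L)$ rounds and returns:*

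- *a point $\hat z$ with $\mathrm{Gap}(\hat z)\le\varepsilon$;*
- *an estimate of $G\hat y$ with entrywise error at most $\varepsilon$;*
- *an estimate of $G$ with entrywise error at most $L^2\varepsilon$.*

*Moreover, every probe $(z,\tau)$ satisfies $\mathrm{Gap}(z)\le\tau\varepsilon$.*

For large constants $C_1,C_2$, set
$$\kappa=C_1\iota^4/L^2,\qquad \theta=\kappa^2,\qquad \omega=\kappa\sqrt\iota,\qquad \lambda=C_2\omega.$$
One initial observation estimates $G$ within $C\sqrt\iota$. If $\kappa>1$, solving this estimated game proves the proposition with no rounds. So assume $\kappa\le1$.

**Copies.** Split each index $i\in[A]\sqcup[B]$ into copies $\alpha=(i,j)$, $0\le j\le J$, with capacities $c_\alpha=c_j=2^j\theta$. Here $J$ is least with $c_J>4$. Let $D$ be the number of copies, and let $\Sigma$ be diagonal with $\Sigma_\alpha=2^{-j/2}$. Define
$$z(m)_i=\sum_jm_{ij},\qquad \mathcal M=\{m:0\le m_\alpha\le c_\alpha,\ z(m)\in U\times Y\},$$
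$$\psi_\alpha(m)=\log(1+Dm_\alpha)+2\iota j,\qquad \mathcal K(m)=\{(i,j):j=0\text{ or }c_j\le4z(m)_i\}.$$

**Main tables.** For $0\le k\le J+1$, put $\bar\tau_k=2^{J+1-k}$. Table $k$ contains, for each row copy $\alpha$ and column copy $\beta$, an observation of the underlying entry with standard deviation $\bar\tau_k\Sigma_\alpha\Sigma_\beta$.

Steps $t=0,\dots,(J+1)L$ interpolate linearly between consecutive tables, with $L$ steps per pair. Let $\tau_t$ interpolate the $\bar\tau_k$ in the same way. After division by $\tau_t$, step $t$ has the regularized operator
$$\Phi_t(m;g)_\alpha=\Gamma(z(m))_i/\tau_t+\lambda\psi_\alpha(m)+(Wm+g)_\alpha.\tag{4}$$
The table noise $W=W_t$ is skew-symmetric. Its entries above the diagonal are independent centered Gaussians with standard deviation at most $\Sigma_\alpha\Sigma_\beta$. Let $m_t(g)$ be the unique solution of (4) on $\mathcal M$.

**Side tables.** For every $k$ and every $\rho\in\{\kappa,\kappa/2,\dots\}$ with $\rho\ge\theta$, keep a separate side table. For each copy $\alpha=(i,j)$ and each index $i'$, it contains independent observations of $F_{ii'}$ and $F_{i'i}$ with standard deviation $\bar\tau_k\Sigma_\alpha$. When $i,i'$ belong to the same player, the mean is zero and the solver generates the entry itself.

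At step $t$, use the least $k$ with $\bar\tau_k\le\tau_t$. Adding noise and dividing by $\tau_t$ gives
$$F_{ii'}/\tau_t+(\Sigma W')_{\alpha i'}\qquad\text{and}\qquad F_{i'i}/\tau_t+(W''\Sigma)_{i'\alpha},$$
where $W'$ and $W''$ are independent standard Gaussian matrices. Append a self-generated Gaussian column $\star$ to $W'$.

Each table entry is sampled once, when first needed, so we may regard all tables as drawn in advance. *Opening* a set $\mathcal K$ means fetching the entries of the tables in use whose copies lie in $\mathcal K$. An index $i'$ counts as its copy $0$.

**The surrogate.** Given $\mathcal K$, let $o_i(m)$ be the mass of index $i$ outside $\mathcal K$. When $\|o\|_1\le2\kappa$, put
$$\upsilon_i=(o_i-\theta)_+,\qquad \upsilon_\star=\Big(9\kappa^2-\sum_i\upsilon_i^2\Big)^{1/2}.$$
The surrogate $\hat\Phi$ replaces $Wm+g$ in (4) by
$$\Xi(m)_\alpha=\begin{cases}\big(Wm_{\mathcal K}+\Sigma W'\upsilon+\Sigma W'(o\wedge\theta)\big)_\alpha,&\alpha\in\mathcal K,\\ e_i(m):=\big(W''\Sigma(m_{\mathcal K}+o)\big)_i,&\alpha=(i,j)\notin\mathcal K.\end{cases}$$
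In the second line, $o$ is placed on the copies $0$. The operator $\hat\Phi$ is continuous, and it can be evaluated from the opened entries.

**Algorithm 3 (Solver).** Draw $g^0\sim N(0,9\kappa^2\Sigma^2)$. Read main table $0$ and compute $m_0=m_0(g^0)$. For each $t\ge1$:

1. Set $\mathcal K=\mathcal K(m_{t-1})$.
2. For $\rho=\kappa,\kappa/2,\dots$ while $\rho\ge\theta$: open $\mathcal K$, find a solution $\hat m$ of $\hat\Phi$ on $\mathcal M_\rho=\{m\in\mathcal M:\|o(m)\|_1\le2\rho\}$, and set $\mathcal K=\mathcal K(\hat m)$.
3. Open $\mathcal K$. Let $m_t$ solve $\Phi_t(\cdot\,;g^0)$ on the points of $\mathcal M$ supported in $\mathcal K$.

Return $z(m_t)$ from the last step.

## 4 Main results

**Theorem 4.1 (Regret and batch complexity).** *For every integer $1\le L\le\min\{A^{1/5},B^{1/4}\}$, Algorithm 1 uses*
$$O\big(H+\log\log K+HL\log^3L\,\log(2HAB)\big)$$
*batches of predetermined lengths. With probability at least $1-\delta$,*
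$$\mathrm{Regret}(K)\le\widetilde O\Big(\frac{H^4\sqrt{SABK}}{L^2}+H^5S^3A^2B^2K^{2/5}\Big).$$

**Theorem 4.2 (Lower bound).** *Let $S\ge4$, $H\ge3$, $K\ge HSAB$ and $1\le M\le c\min\{A,B\}$. Every $M$-batch algorithm has expected regret at least $c\sqrt{H^3SABK}/M^2$ on some game.*

**Corollary 4.3 (Minimax rate).** *Let $S\ge4$, $H\ge3$, $A\ge C$, $K\ge(HSAB)^C$ and $M\ge C(H+\log\log K)$. Suppose $M\le A^{1/5}$ or $B\le A^{4/5}$. Then the minimax expected regret with $M$ batches is $\sqrt{SK(A+B+AB/M^4)}$, up to factors polynomial in $H$ and logarithms.*

## 5 Some discussions

**Dependence on the horizon.** We have not optimized the power of $H$. Our leading term improves on Qiao and Wang's when $L^2\sqrt S\gg H^{5/2}$. It improves on the fully adaptive Nash-VI bound when $L\gg H^{5/4}$.

**The remaining range.** We do not determine the rate when both $M>A^{1/5}$ and $B>A^{4/5}$. The asymmetry comes from the regret. A newly relevant column can be oversampled freely, whereas a newly relevant row is sampled through a nearly optimal strategy.

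**Computation.** As in Qiao and Wang's main theorem, the guarantee is statistical. The surrogate need not be monotone, and we do not claim a polynomial running time.

## 6 Proof overview

**The exponent 2.** Consecutive solutions of (4) are at distance $\widetilde O(1/L)$. Copies fill in order, so the mass entering unopened copies is at most the *square* of that distance, up to a constant.

The unopened entries are predicted from noisy side tables. Their noise is completed to a Gaussian vector with the same law as $g^0$. All typical such vectors give nearly the same active copies, so the prediction shows what to open next. Appendix A proves this.

**From the solver to regret.** Every probe is nearly optimal after dilution by $\tau$, so the solver can be run at small regret. The sets $X^k$ may still contain poor strategies. Appendix B shows that they can nevertheless be covered by playing only good ones. Appendix C sums the regret.

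**The lower bound.** A good strategy must put mass along a hidden path of length proportional to $M$. Missing the path costs a $1/M^2$ fraction of the entrywise noise level. Decoy paths prevent the learner from advancing more than a constant number of links per batch in expectation.

## 7 Conclusion

Additional batches reduce the joint-action term in self-play regret at an inverse-square rate.The optimal power of $H$, the range left open in Section 5, and an efficient implementation remain open.

## A Proof of lemmas regarding the solver

Except in the final value of $\varepsilon$, constants $C$ in this appendix do not depend on $C_1,C_2$. Note that $1/(A+B)\le L^{-4}\le\theta$, $J=O(\log L)$ and $0\le\psi\le C\iota^2$.

Use the norm
$$\|m\|=\max\Big\{\|m\|_1,\Big(\sum_\alpha m_\alpha^2/c_\alpha\Big)^{1/2}\Big\}$$
and its dual $\|\cdot\|_*$. We have $\|m\|\le2$ on $\mathcal M$, and
$$\|\Sigma m\|_2\le\sqrt\theta\|m\|,\qquad \|\Sigma x\|_*\le\sqrt\theta\|x\|_2,\qquad \|x\|_*\le\|x\|_\infty.$$
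The Jacobian of $\psi$ is $\mathrm{diag}(1/(m_\alpha+1/D))$. Its denominators sum to at most $3$ and are individually at most $2c_\alpha$. Cauchy–Schwarz and monotonicity therefore give
$$\mathcal B(m,m'):=\langle\psi(m)-\psi(m'),m-m'\rangle\ge\tfrac13\|m-m'\|^2,\qquad \|m_t(g)-m_t(g')\|\le\tfrac3\lambda\|g-g'\|_*.\tag{5}$$

Let $[x]=\max\{\|x\|_1,\|x\|_2/\sqrt\theta\}$, so that $[\Sigma m]\le\|m\|$. Suppose $Z$ has dimensions at most $D+1$ and independent centered Gaussian entries of variance at most one. W.h.p. its entries are at most $C\sqrt\iota$ in absolute value, and
$$|x^\top Zx'|\le C\omega[x][x']\qquad\text{for all }x,x'.\tag{6}$$
Indeed, by a union bound, all submatrices with at most $\lceil1/\theta\rceil$ rows and columns have operator norm at most $C\sqrt{\iota/\theta}$. Split $x$ into blocks of that size, in decreasing order of magnitude. Their Euclidean norms sum to at most $2\sqrt\theta[x]$. Doing the same for $x'$ proves (6). In particular, $\|Wm\|_*\le C\omega\|m\|$.

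Fix $t$ and omit it from the notation. Let $\bar m=\mathbb E_gm(g)$ for $g\sim N(0,9\kappa^2\Sigma^2)$. Given $W$, call $g$ and $m(g)$ *typical* if
$$\|g\|_\infty+\|Wm(g)\|_\infty\le C\omega,\qquad |m(g)_\alpha-\bar m_\alpha|\le c_\alpha/8\quad\text{for all }\alpha.$$

**Lemma A.1.** *W.h.p., $g^0$ is typical and typical vectors have Gaussian measure at least $1/2$. In a typical solution, a copy has positive mass only if all earlier copies of its index are full. Moreover, its gap is at most $C\tau\lambda\iota^2$.*

*Proof.* By (5), $m(g)_\alpha/\sqrt{c_\alpha}$ is a $9\kappa\sqrt\theta/\lambda$-Lipschitz function of a standard Gaussian vector. For large $C_2$, its deviation from its mean is w.h.p. at most $\sqrt\theta/8$. The bound on $\|g\|_\infty$ is a Gaussian tail bound.

Fix $\alpha$. Let $m'$ be the solution after zeroing row and column $\alpha$ of $W$. Independence gives $|(Wm')_\alpha|\le C\omega$ w.h.p. Put $\xi=m(g)-m'$ and $r=\sqrt\iota\,\Sigma_\alpha\|\xi\|$, so that $|(W\xi)_\alpha|\le Cr$. Adding the two variational inequalities gives
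$$\tfrac\lambda3\|\xi\|^2\le|(Wm')_\alpha||\xi_\alpha|+m'_\alpha|(W\xi)_\alpha|\le Cc_\alpha(\omega+r).$$
Since $c_\alpha\Sigma_\alpha^2=\theta$, this implies $\lambda r^2\le C\omega^2(\omega+r)$. Hence $r\le C\omega$ and $|(Wm(g))_\alpha|\le C\omega$. Markov's inequality over $W$ gives the claim about the measure.

At a typical solution, the coordinates of (4) at successive copies of one index increase by at least $\lambda\iota-C\omega>0$. So the copies fill in order. Finally, $\|\lambda\psi+Wm+g\|_\infty\le C\lambda\iota^2$ gives the gap bound. ∎

Call a copy *relevant* if it has positive mass in some typical solution. The *deficit* of $\mathcal K$ is the total capacity of the relevant copies outside $\mathcal K$.

**Lemma A.2.** *If $m\in\mathcal M$ and $m^*$ is typical, the deficit of $\mathcal K(m)$ is at most $64\|m-m^*\|^2$.*

*Proof.* Suppose the last relevant copy $(i,j)$ of $i$ is outside $\mathcal K(m)$. Then $j\ge1$, and copy $j-1$ is full in some typical solution. Hence $m^*_{i,j-1}\ge3c_{j-1}/4$, while $m_{i,j-1}<c_{j-1}/2$. This coordinate contributes at least $c_j/32$ to the weighted squared distance. The relevant copies of $i$ have total capacity at most $2c_j$. ∎

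**Lemma A.3 (Prediction).** *Let $\mathcal K$ be a set of the form $\mathcal K(m)$, independent of $W',W''$, with deficit at most $\rho\in[\theta,\kappa]$. W.h.p., every solution $\hat m$ of $\hat\Phi$ on $\mathcal M_\rho$ satisfies*
$$\|\hat m-m^*\|^2\le\rho/128\ \text{ for some typical }m^*,\qquad \mathrm{Gap}(z(\hat m))\le C\tau\lambda\iota^2.$$

*Proof.* Condition on $W$ and $\mathcal K$. Every possible $\upsilon$ has at most $3\rho/\theta$ nonzero coordinates, with $\|\upsilon\|_2=3\kappa$ and $\|\upsilon\|_1\le5\kappa$. Write $g_\upsilon=\Sigma W'\upsilon$.

*Step 1: $g_\upsilon$ is nearly typical.* For fixed $\upsilon$, the vector $g_\upsilon$ has the law of $g^0$. The possible $\upsilon$ have a net of inverse-polynomial mesh and size $\exp(C\iota\rho/\theta)$. Apply Gaussian isoperimetry to the typical set and take a union bound. W.h.p., every $\upsilon$ has a typical $g$ with
$$\|g-g_\upsilon\|_*\le C\kappa\sqrt\theta\sqrt{\iota\rho/\theta}=C\omega\sqrt\rho.\tag{7}$$
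For $\upsilon=\upsilon(\hat m)$, take this $g$ and put $m^*=m(g)$ and $\Delta=\|\hat m-m^*\|$. By (5), $\|\hat m-m(g_\upsilon)\|\le\Delta+C\sqrt\rho$.

*Step 2: the noise on unopened copies.* We claim that
$$\|e(\hat m)\|_\infty\le C\omega+C\sqrt{\iota\rho}\,(\Delta+\sqrt\rho).\tag{8}$$
The contribution of $o$ is at most $C\sqrt\iota\rho\le C\omega$. Write the remaining vector as
$$\hat m_{\mathcal K}=m(g_\upsilon)_{\mathcal K}+(\hat m-m(g_\upsilon))_{\mathcal K}.$$

For the first part, condition on $W'$ and consider the Gaussian process $\upsilon\mapsto W_i''\Sigma m(g_\upsilon)_{\mathcal K}$. By (5), (6) and sparsity, its increments have standard deviation at most
$$C\sqrt\theta(\omega/\lambda)[\upsilon-\upsilon']\le C\|\upsilon-\upsilon'\|_2.$$
Its index set lies in an $\ell_1$ ball of radius $5\kappa$, and its pointwise standard deviation is at most $2\kappa$. The Sudakov–Fernique inequality and Gaussian concentration bound its absolute value uniformly by $C\omega$.

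For the second part, fix $i$ and let $\mathcal J=\{i\}\cup\{i':o_{i'}(\hat m)>\theta\}$. Then $|\mathcal J|\le3\rho/\theta$. In $\Xi$, freeze $o_{\mathcal J}$, and hence $\upsilon$, as well as $e_{\mathcal J}$ at their values at $\hat m$. Restrict the domain by $o_{i'}\le\theta$ for $i'\notin\mathcal J$. The point $\hat m$ still solves this frozen problem.

On the restricted domain, Cauchy–Schwarz within each index gives
$$[o_{\mathcal J^c}(m)-o_{\mathcal J^c}(m')]^2\le3\mathcal B(m,m').$$
By (6), the unfrozen noise contributes at most $C\omega\mathcal B\le\lambda\mathcal B/2$ to the monotonicity inequality. The frozen problem is therefore strongly monotone. Its solution is unique and is Lipschitz in the frozen values, with a polynomial constant.

For *fixed* $\mathcal J$ and fixed frozen values, this solution does not involve the rows $W''_{\mathcal J}$. Neither does the instance of (6) used to prove its uniqueness. The frozen values are bounded by $C\sqrt\iota$, so the choices of $\mathcal J$ and these values have a net of size $\exp(C\iota\rho/\theta)$. A Gaussian tail bound for $W_i''$, uniform over the net, gives
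$$|W_i''\Sigma(\hat m-m(g_\upsilon))_{\mathcal K}|\le C\sqrt{\iota\rho}\,\|\hat m-m(g_\upsilon)\|+\omega.$$
This proves (8).

*Step 3: comparison.* The deficit assumption gives $\|m^*_{\mathcal K^c}\|_1\le\rho$ and $\|m^*_{\mathcal K^c}\|\le\sqrt\rho$. Thus $m^*\in\mathcal M_\rho$, and $\Theta:=\langle\hat\Phi(\hat m),m^*-\hat m\rangle\ge0$. Adding the variational inequality for $m^*$ gives
$$\Theta+\tfrac\lambda3\Delta^2\le\langle Wm^*+g-\Xi(\hat m),\ \hat m-m^*\rangle.$$
On $\mathcal K$, the first vector on the right equals
$$W(m^*-\hat m)_{\mathcal K}+Wm^*_{\mathcal K^c}+(g-g_\upsilon)-\Sigma W'(o\wedge\theta).$$
Its dual norm is at most $C\omega(\Delta+\sqrt\rho)$, by (6), (7) and $[o\wedge\theta]\le2\sqrt\rho$.

Outside $\mathcal K$, the difference $\hat m-m^*$ has $\ell_1$ norm at most $3\rho$. Use typicality, (8) and $\sqrt\iota\rho\le\omega$ there. Altogether,
$$\Theta+\tfrac\lambda3\Delta^2\le C\omega(\Delta^2+\rho).$$
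For large $C_2$, we obtain $\Delta^2\le\rho/128$ and $\Theta\le C\omega\rho$. Consequently, $\|e(\hat m)\|_\infty$ and $\|\Xi(\hat m)\|_*$ are at most $C\omega$.

*Step 4: the gap.* Given $z'\in U\times Y$, let $m'$ place it on the copies $J$, which are never in $\mathcal K$. The point $(1-\rho/2)m^*+(\rho/2)m'$ lies in $\mathcal M_\rho$. Testing the surrogate at this point gives
$$\langle\hat\Phi(\hat m),\hat m-m'\rangle\le2\Theta/\rho\le C\omega.$$
The noise contributes at most $C\omega$ to the left side in absolute value, and $\lambda\psi$ contributes at most $C\lambda\iota^2$. ∎

**Proof of Proposition 3.2.**

*Correctness.* The operators $\tau_t\Phi_t(\cdot\,;g^0)$ at consecutive steps differ by at most $C\tau_t\lambda\iota^2/L$ in dual norm. For large $C_1$, strong monotonicity gives
$$\|m_t(g^0)-m_{t-1}(g^0)\|\le C\iota^2/L\le\sqrt\kappa/8.\tag{9}$$

Consider a run in which every step starts from the exact point $m_{t-1}(g^0)$. That point does not depend on any side table. The set used with parameter $\rho$ thus depends only on the main tables, $g^0$, and the side noise for larger parameters. So Lemma A.3 applies, even though side tables are shared between steps.

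By (9) and Lemma A.2, the initial deficit is at most $\kappa$. Each prediction halves the bound on it. Eventually the deficit is below $\theta$, and hence zero. The restricted solution $m_t$ then equals $m_t(g^0)$. By induction, the actual run agrees with this run.

At the last step $\tau_t=1$, and Lemma A.1 bounds the gap. The main-table rows of the copies $0$ estimate $G\hat y$ within $\|Wm_t\|_\infty\le C\omega$.

*Obtaining the entries.* The initial precision suffices for all of main table $0$, and for the entries between copies $0$ in every table.

When opening $\mathcal K(m)$ with $z(m)=(u,y)$, the entries whose row copy has $j\ge1$ need precision at most
$$C(u_a/\theta)(1+8y_b/\theta)/\tau_t^2.$$
One probe $(z(m),\tau_t)$ supplies this. Its gap is bounded by Lemma A.1 or A.3.

The remaining entries pair a row copy $0$ with a higher column copy. When such a column copy is first opened, fetch these entries for all tables by column requests. We now bound the total demand.

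An opened copy with $j\ge1$ has $c_j\le8(z(m)_i-\theta/4)$. The point $m$ is within $\sqrt\kappa$ in $\ell_1$ of a typical $m^*$ for some step $t$. Ordered filling and typicality give
$$z(m^*)_i\le6z(m_t)_i+\theta/4.$$
There are $O(L\log^2L)$ openings. By (9), the total capacity ever opened beyond the copies $0$ is therefore at most $C(1+\sqrt\kappa L\log^2L)$.

The required precision, summed over columns, is at most $C\iota/\theta$ times this capacity, which is $O(L^4)$. So $O(L)$ column requests suffice, plus one per opening for rounding. ∎

## B Proof of lemmas regarding one stage

**Lemma B.1.** *From $C\iota^4(1+\varrho)$ independent Bernoulli$(q)$ samples, one can simulate $N(q,1/\varrho)$ within total variation $e^{-\iota}$.*

*Proof.* By adding noise, we may assume $\varrho\ge1$. Each empirical mean below uses $C\iota^2\varrho$ fresh samples. Compute one such mean $\hat q$ and put $\Delta=\sqrt\varrho(q-\hat q)$. Further means give conditionally independent unbiased estimates $\hat\Delta_i$ of $\Delta$. Except with probability $e^{-10\iota}$, all of these and $\Delta$ are at most $c/\sqrt\iota$ in absolute value.

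Draw $Z\sim N(0,1)$ and set $Y_i=\hat\Delta_{2i-1}(Z-\hat\Delta_{2i}/2)$. Accept $\hat q+Z/\sqrt\varrho$ with probability
$$\tfrac12\sum_{0\le j\le C\iota}Y_1\cdots Y_j/j!,$$
clipped to $[0,1]$.

For $|Z|\le5\sqrt\iota$, the bounds above give $|Y_i|\le1/4$, so there is no clipping. The unclipped sum also has bounded second moment. Given $\hat q$ and $Z$, the acceptance probability is thus $\frac12e^{\Delta Z-\Delta^2/2}\pm e^{-2\iota}$. This is rejection sampling for the required law. Repeat at most $C\iota$ times. ∎

**Lemma B.2 (Local calls).** *Under (1), w.h.p. all calls of stage $k$ satisfy (3). They use $K_k$ episodes in $1+O(IL_k\log^2L_k)$ predetermined batches. At the selected layer, the max-player uses either $p^k$ or*
$$x/(2\tau)+(1-1/(2\tau))p^k,$$
*where $\tau\ge1$ and $\mathrm{Gap}(x,y)\le\tau\epsilon^k$ for some $y$ in the current call.*

*Proof.* Write $p=p^k$. Replace by zero the rows of $Q[V]$ with $np_a<BL$. These rows need no samples. By (1), payoffs on $X^k$ change by at most $2HABL/n$. Set
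$$\xi_a=\min\{1,\sqrt{Ap_a}\},\quad \zeta=H\sqrt{AB/n},\quad u_a=\frac{x_a}{3\xi_a},\quad G_{ab}=\frac{3\xi_aQ_{ab}}\zeta.$$
By Cauchy–Schwarz and (1), $\|u\|_1\le(1+\sqrt2)/3\le1$. Apply Proposition 3.2 with parameter $L_k$ and function $f/\zeta$. Scaling back gives (3) and the bound on probes. It remains to simulate the observations.

A transition gives a Bernoulli sample with mean $Q[V]_{ab}/H$, by randomized rounding. Precision $\varrho$ for $G_{ab}$ corresponds to precision $9\varrho\xi_a^2n/(AB)$ for this mean. Note that $\xi_a^2\le Ap_a$ and $\xi_a^2u_a\le x_a$.

- For the initial observations, use $p\otimes\text{uniform}$. The required precision is at most $C\iota np_a/B$.
- For a probe, use the stated row distribution and a column distribution dominating $(y+\text{uniform})/2$. Since $A\ge L^5$ and $B\ge L^4$, the required precision is at most $9(n/L_k)(x_a/\tau)(y_b+1/B)$.
- For a column request, use $p\otimes(q+\text{uniform})/2$. The required precision is at most $9(n/L_k)p_aq_b$.

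Every retained entry has sampling probability at least $L/(4n)$. By Lemma B.1 and Chernoff's bound, it suffices to have $C\iota^5n$ expected recorded visits initially, and $C\iota^4n/L_k$ in each round. An episode records a visit with probability at least $n/(eH\iota N_k)$, since there are at most $\iota$ stages.

Collect the initial transitions for all calls in one batch, and give each call a disjoint part. Its inputs are then independent of the next states in that part. There are $2H+I+1$ sequential groups of calls. Pad each to the maximum number of rounds, with idle nodes using $p\otimes\text{uniform}$. The total is at most $CH^2\iota^8N_k=K_k$ episodes. ∎

At each node, define
$$E^k_h(s)=\max_{\pi\in\Pi(X^k)}\mathbb E^\pi\Big[\sum_{i\ge h}\epsilon^k_i(s_i)\ \Big|\ s_h=s\Big],\qquad \mathrm{loss}(x)=V_h^\star(s)-\min_bx^\top Q[V^\star_{h+1}]e_b.$$
The function $\mathrm{loss}$ is nonnegative and convex.

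**Lemma B.3.** *Assume (1) and (3). Then $\mu^\star\in X^{k+1}$. Every output $\tilde x=\mathrm{Cover}(w)$ lies in $X^k$ and satisfies*
$$\mathrm{loss}(\tilde x)\le C(E^k+H\epsilon^k),\qquad \sum_aw_ax_a/\tilde x_a\le1+1/H\quad\text{for all }x\in X^{k+1}.\tag{10}$$
*Every probe has $\mathrm{loss}(x)/\tau\le C(E^k+H\epsilon^k)$.*

*Proof.* In a value call, $\hat x^\top\hat q$ is within $2\epsilon$ of the value of the game restricted to $X^k$. Since $\mu^\star\in X^k$, backward induction gives $\underline V\le V^\star\le\overline V$ and $\overline V-\underline V\le8E^k$. Replacing $V^\star_{h+1}$ by either bound thus changes payoffs on $X^k$ by at most $8E_h^k(s)$. This proves the claim for probes of value calls.

Let $Q$ be the matrix of a covering call. Then $\mu^{\star\top}Q\ge0$, so $\mu^\star$ lies in $X'$ and survives all cuts. For $x\in X^k$,
$$\mathrm{loss}(x)\le\max_b(-x^\top Qe_b)+16E^k.$$
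In particular, $\mathrm{loss}(x^\circ)\le2L^2\epsilon+16E^k$. The gap bound says that, for all $x\in X'$ and $y\in Y$,
$$x^\top Q\hat y-\hat x^\top Qy+9H\epsilon\Big(\sum_aw_a\frac{x_a+\eta x_a^\circ}{\hat x_a+\eta x_a^\circ}-1\Big)\le\epsilon.$$

Taking $x=\mu^\star$ and $y=e_b$ gives $-\hat x^\top Qe_b\le10H\epsilon$. Convexity now bounds $\mathrm{loss}(\tilde x)$. The same argument with right side $\tau\epsilon$ handles probes.

If $x\in X^{k+1}$, its cut gives $x^\top Q\hat y\ge-2\epsilon$. Taking $y=0$ gives
$$\sum_aw_ax_a/\tilde x_a\le(1+\eta)(1+1/(3H))\le1+1/H.\qquad∎$$

**Lemma B.4.** *Under the same assumptions, (1) holds for stage $k+1$.*

*Proof.* The first two conditions follow from Lemma B.3. Fix $\pi\in\Pi(X^{k+1})$. Every $\varpi^j$ has full support on $\mathrm{supp}(x^\circ)\times[B]$, so it reaches every node that $\pi$ reaches. By (10) and the update rule, at every node
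$$\sum_{a,b}\pi(a,b)\frac{\varpi^j(a,b)}{\varpi^{j+1}(a,b)}R^j(a,b)\le(1+1/H)\sum_{a,b}\varpi^j(a,b)R^j(a,b).$$
Backward induction, with expectations under $\pi$ and $P^\circ$, yields
$$\mathbb E\sum_h\frac1{d_h^j(s_h)}\prod_{i<h}\frac{\varpi_i^j(a_i,b_i|s_i)}{\varpi_i^{j+1}(a_i,b_i|s_i)}\le e\,v_1^j(s_1)\le2eHS.$$

Average over $j\le I$ and apply the arithmetic–geometric mean inequality to each term. The policy ratios telescope. We have $\varpi^{I+1}/\varpi^1\le2AB/\eta$, so the choice of $I$ makes their contribution at least $1/e$. Also,
$$\prod_j(d_h^j)^{-1/I}\ge1/d_h^{\pi^{k+1}}.$$
Thus the last sum in (1) is at most $2e^2HS\le15HS$. ∎

## C Proof of main theorems

### C.1 Proof of Theorem 4.1

We may assume that the second term of the bound is below $HK$. Then $K$ is large enough that rounding batch lengths affects only constants. There are $O(\log\log K)$ one-batch stages, followed by $O(1+\log L)$ stages. Lemma B.2 gives the batch count.

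For a nonnegative function $\phi$ on nodes, let
$$|\phi|_k=\max_{\pi\in\Pi(X^k)}\mathbb E^\pi\sum_h\phi_h(s_h).$$
Concatenating policies shows that $|E^k|_k\le H|\epsilon^k|_k$. By (1), (2) and Cauchy–Schwarz,
$$H|\epsilon^k|_k\le\widetilde O\Big(\frac{H^4}{L_k^2}\sqrt{\frac{SAB}{K_k}}+\frac{H^5SABL}{K_k}\Big).\tag{11}$$

Telescoping $V^\star$ shows that every Markov policy $\mu$ satisfies
$$V_1^\star(s_1)-V_1^{\mu,\dagger}(s_1)\le\max_\nu\mathbb E^{\mu,\nu}\sum_h\mathrm{loss}(\mu_h(s_h)).$$
The regret of a mixture is at most the average regret of its components.

Consider a component of stage $k$ that uses $\pi^l$, with $l\ge2$. The sets $X^k$ and the functions $\epsilon^k,E^k$ are nonincreasing in $k$. By Lemmas B.2 and B.3, every local marginal of this component lies in $X^{l-1}$ and has loss at most $C(E^{l-1}+H\epsilon^{l-1})$. Its regret is therefore at most $CH|\epsilon^{l-1}|_{l-1}$.

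Over any one stage, the total weight of the components using $\pi^l$ is at most $K_l$. Hence the regret in the absorbing game is at most
$$C\iota\Big(HK_1+\sum_{l\ge2}K_lH|\epsilon^{l-1}|_{l-1}\Big).$$
The schedule satisfies
$$\frac{K_l}{L_{l-1}^2\sqrt{K_{l-1}}}\le\frac{2\sqrt K}{L^2},\qquad \frac{K_l}{K_{l-1}}\le2K^{3/10}.$$
Substitute (11), and add the warm-start regret and the absorption error from Fact 3.1. ∎

### C.2 Proof of Theorem 4.2

Let $n=\min\{A,B\}$, $n'=\max\{A,B\}$ and $\ell=400M$. By the choice of $c$, $n$ is large and $\ell\le n/100$.

**The matrix.** Call the smaller action set *inner* and the other *outer*. Choose a uniform ordered list of $n$ distinct *active* outer actions. Choose independent uniform bijections $\phi^-,\phi^+$ from these to the inner actions, and draw arcs $\phi^-(j)\to j\to\phi^+(j)$.

Reveal the first active action $j_0$ and its arcs. Let $b_1$ be whichever of $j_0,\phi^+(j_0)$ is a column. Follow the path $b_1\to a_1\to b_2\to a_2\to\cdots$, and put
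$$Z_{ab}=\mathbf1\{b\to a\}-\mathbf1\{a\to b\}-\ell^{-1}\mathbf1\{b=b_1\}.$$

With probability $1-2\ell/n$, this cycle has more than $2\ell$ rows. In that case, give $a_i$ mass $(2\ell-i)/(2\ell^2)$ for $i\le2\ell$. Spread the remaining mass uniformly over all rows with arcs. This strategy guarantees $-1/(2\ell^2)$.

Any strategy $x$ within $1/(2\ell^2)$ of optimal therefore satisfies $x_{a_1}\ge1/\ell-1/\ell^2$ and $x_{a_{i+1}}\ge x_{a_i}-1/\ell^2$. Consequently,
$$x_{a_i}\ge1/(2\ell)\qquad\text{for all }i\le\ell/2.\tag{12}$$

**Lemma C.1.** *Let $\gamma>0$ be a small absolute constant. Suppose an algorithm queries action pairs for their arcs in $M$ rounds. Suppose it makes at most $\gamma AB$ queries in expectation, whatever the answers. If it outputs at most $2\ell$ rows, then with probability at least $1/2$ the cycle has more than $2\ell$ rows and the output misses one of $a_1,\dots,a_{\ell/2}$.*

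*Proof.* Call a query *useful* if its outer endpoint is active, differs from $j_0$, and had no arc found in an earlier round. We first show that the expected number of useful queries is at most $2\gamma n^2$.

This is immediate if $n'\le2n$. Otherwise, fix a position $j\ne j_0$ in the active list and delete its arcs. The queries are unchanged up to and including the first round that would find one of those arcs. In the modified run, the location of $j$ is uniform among $n'-n+1$ actions and independent of the queries. Summing over $j$ gives at most $n\gamma AB/(n'-n+1)\le2\gamma n^2$.

*The conditional law.* Let $\mathcal Q_t$ be the useful pairs queried through round $t$. A vertex is *heavy* if it belongs to at least $n/100$ of them. Let $O_t$ contain $j_0$ and each active outer vertex that is heavy, has a heavy neighbor, or has an arc in $\mathcal Q_t$.

Condition on the coins, the active list, the transcript and all arcs at $O_t$. The remaining parts of $\phi^\pm$ are independent uniform bijections avoiding $\mathcal Q_t$, and none of their vertices is heavy.

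While at most $n/2$ outer vertices have been exposed, any specified remaining arc has probability at most $3/n$. Indeed, it can exchange endpoints with at least $n/2-n/50-1$ other arcs of its bijection without using a forbidden pair. The result determines the original bijection.

*Regular rounds.* Put $\alpha=10^{-4}$. Call round $t$ *regular* if all earlier rounds are regular, $|O_{t-1}|\le\alpha n$ and $|\mathcal Q_t|\le\alpha n^2$. This is determined before its answers arrive.

Heaviness accounts for at most $300|\mathcal Q_t|/n$ members of $O_t$. In a regular round, a query to a vertex outside $O_{t-1}$ finds an arc with probability at most $6/n$. So the expected size of $O_t$ after the last regular round is at most $1+612\gamma n$. By Markov's inequality, with probability at least $0.9$ all rounds are regular and $|O_M|\le\alpha n$.

*Progress per round.* Let the *depth* be the number of consecutive outer vertices after $j_0$ that lie in $O_t$. Stop counting at $\ell$ or when the cycle closes.

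In a regular round, expose the path from the old frontier. One step starts at an inner vertex $i$ and exposes $i\to j\to i'$. It then follows arcs already known from $O_{t-1}$ until it reaches the next inner vertex with an unknown successor. Known runs from distinct $i'$ are disjoint. So a step passes at most $1+3|O_{t-1}|/n\le2$ outer vertices in expectation.

Each side has at most $n/100$ heavy vertices. A step thus ends at a heavy vertex with probability at most $0.03$. If a step starts at a non-heavy $i$, then $j\notin O_t$ unless $j$ or $i'$ is heavy, or one of its two arcs is in $\mathcal Q_t$. Exposing these in order bounds their total probability by $0.12$.

Any two consecutive steps therefore end the walk with probability at least $0.85$. The expected number of steps is at most $3$, so the expected increase in depth is at most $6$.

*Conclusion.* The probability that all rounds are regular and the final depth is at least $\ell/4$ is at most $0.06$. At smaller depth on a long cycle, the next unexposed row is among $a_1,\dots,a_{\ell/2}$. It belongs to the output with conditional probability at most $6\ell/n$. The total exceptional probability is at most $0.16+8\ell/n<1/2$. ∎

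**The Markov game.** Wait in $s_1$ for a uniformly random number of steps between $1$ and $\lfloor H/3\rfloor$, regardless of the actions. Then enter one of $S-3$ states uniformly. This selects one of $n_G=\lfloor H/3\rfloor(S-3)$ nodes, each carrying an independent copy of $Z$.

At that node, move to an absorbing winning state with probability $1/2+\chi Z_{ab}$, and otherwise to an absorbing losing state. Here
$$\chi^2=\frac{\gamma^3n_GAB}{96K}\le\frac1{64}.$$
The winning state pays one at every step from $\lfloor H/3\rfloor+2$ onward, which is at least $H/3$ steps. All other rewards are zero.

**Simulation by queries.** Fix one of these nodes and generate all the other matrices internally. Put $n_0=\lfloor\gamma^2/(48\chi^2)\rfloor$. By Pinsker's inequality, the three possible laws of the first $n_0$ samples of an entry share a common component of mass at least $1-\gamma/2$.

These samples can therefore be simulated by querying the entry with probability $\gamma/2$ in the first round. Also query an entry in the batch in which its sample count first exceeds $n_0$. All actions at this node within a batch can be drawn before any of their outcomes. The simulation thus uses at most $M$ rounds, and its expected number of queries is at most
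$$\frac{\gamma AB}2+\frac{K}{n_G(n_0+1)}\le\gamma AB.$$

Fix an episode. Let $x$ be the law of the max-player's action at this node when the min-player has used action $1$ at every earlier step. Apply Lemma C.1 to the set $\{a:x_a\ge1/(2\ell)\}$. By (12), $x$ is at least $1/(2\ell^2)$ suboptimal with probability at least $1/2$.

The min-player can respond optimally at all $n_G$ nodes simultaneously. Averaging over nodes and summing over episodes gives expected regret at least
$$K\cdot\frac H3\cdot\frac{\chi}{4\ell^2}\ge\frac{c\sqrt{H^3SABK}}{M^2}.\qquad∎$$

### C.3 Proof of Corollary 4.3

Apply Theorem 4.1 with $\delta=1/K$ and
$$L=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac{cM}{H\log^4(2HAB)},\ B^{1/4}\Big\}\Big\rfloor\Big\}.$$
Either hypothesis gives $L\le A^{1/5}$. The algorithm uses at most $M$ batches and has expected regret $\widetilde O\big(H^6\sqrt{SK(A+AB/M^4)}\big)$.

For the converse, place standard hard $A$-armed bandits at the nodes of the Markov game above. This gives $\Omega(\sqrt{SAK})$ with any number of batches. Theorem 4.2 supplies the term $AB/M^4$ when $M\le c\min\{A,B\}$. Otherwise the hypotheses force $B\le A$, and that term is $O(A)$. Finally, either hypothesis gives $B\le A+AB/M^4$. ∎
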